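\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lp}[1]{\mathcal{L}_{#1}}
\newcommand{\sg}[1]{\left\lceil #1\right\rfloor}
\newcommand{\fn}{f_{\mathrm n}}
\newcommand{\Df}{\mathcal{D}}
\newcommand{\gc}{\gamma_{\mathrm c}}
\newcommand{\dd}{\,\mathrm{d}}

\title{The Smallest Homogeneous $\Lp{2}$-Gain\\ of Any First-Order Differentiator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The estimation of the first derivative of a noisy signal with zero initial conditions is considered. We ask how small the homogeneous $\Lp2$-gain of degree $d\in(-1,1)$ can be made if the differentiator is an arbitrary map. With $p=2/(1-d)$ and $q=2/(1+d)$, the minimum is $(p^{-1/p}q^{-1/q}C_p)^{1/2}$, where $C_p$ is Franchetti's constant. It is attained by a noncausal homogeneous differentiator given by a boundary value problem. The same construction yields the exact minimax $\Lp2$-error for noise bounded in $\Lp p$ and a second derivative bounded in $\Lp q$. The minimum over causal differentiators is strictly larger and, for $d\neq0$, no finite delay reduces it. We do not determine its exact value. For $d\in(-1,0]$, however, we construct a causal differentiator, using the entire past of the measurement, whose gain is below $2\sqrt2$ and at most twice the causal minimum. For $d$ sufficiently close to $-1$, it outperforms every tuning of the usual homogeneous differentiator.
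\end{abstract}

\section{Introduction}

Every differentiator has to balance measurement noise against the unknown variation of the signal. The homogeneous differentiators of degree $d$~\cite{CZM} offer a range of such compromises, from the linear high-gain design at $d=0$~\cite{VK} to the super-twisting differentiator at $d=-1$~\cite{Levant}. A performance measure that respects their scaling is the homogeneous $\Lp2$-gain of Zhang, Moreno and Reger~\cite{ZMR}. Vo\ss, Moreno and Reger~\cite{VMR} bound this gain from above with a storage function and minimize the bound over a scaling of the differentiator gains. Their example with $d=-0.5$ results in the value $3.990$.

To judge such a value, one needs to know how much of it is unavoidable. For the pointwise error under bounded noise, Seeber and Haimovich determine the limits of causal and of exact differentiators, first for order one~\cite{SH1} and recently for arbitrary order~\cite{SH2}. For integral norms, related questions belong to the theory of optimal recovery, see~\cite{Arestov,Gabushin} and the recent order-optimal estimates in~\cite{Tyni}. The standard lower bound there is the modulus of continuity, which compares two opposite signals that both produce the measurement zero. To our knowledge, no limit of performance is available for the homogeneous $\Lp2$-gain with $d\neq0$.

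The goal of this article is to minimize this gain over \emph{all} differentiators. Our starting point is a feature of the setting in~\cite{VMR}: the exponents $p=2/(1-d)$ and $q=2/(1+d)$, with which noise and disturbance enter the supply rate, are H\"older conjugate. For zero initial conditions, this lets us reduce the problem to a scalar inequality. Its sharp constant is Franchetti's constant $C_p$~\cite{Franchetti}, the norm in $\Lp p$ of the operator that subtracts the mean from a random variable. We obtain the minimal gain for every $d\in(-1,1)$ together with an optimal, noncausal differentiator. We also obtain the minimax error $\sqrt{C_pND}$ for noise of $\Lp p$-norm at most $N$ and disturbance of $\Lp q$-norm at most $D$. For $d\neq0$ it exceeds the modulus of continuity $\sqrt{ND}$, so the standard lower bound is not sharp.

We then turn to causal differentiators. Their minimal gain is strictly larger. In the linear case, a sufficiently long delay makes the gap arbitrarily small, whereas for $d\neq0$ no finite delay helps at all. For $d\in(-1,0]$ we construct a causal differentiator with a closed-form gain bound that is within a factor of two of the causal minimum. The bound is $1.903$ at $d=-0.5$ and stays below $2\sqrt2$ throughout. In contrast, the best gain of the usual homogeneous differentiator is at least $2+2\sqrt2$ in the limit $d\to-1$. The price is that the new differentiator uses the entire past of the measurement.

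Section~\ref{sec:pre} collects the required notions and Section~\ref{sec:problem} states the problem. It is solved in Section~\ref{sec:min}. Causal differentiators and numerical values are the subject of Section~\ref{sec:causal}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}

Throughout, $d\in(-1,1)$ and
\begin{equation*}
p=\frac{2}{1-d},\qquad q=\frac{2}{1+d},\qquad \omega=p^{-1/p}q^{-1/q}.
\end{equation*}
Thus $1/p+1/q=1$ and $\omega\in[\frac12,1)$. We write $\sg{x}^r=\operatorname{sign}(x)|x|^r$ and denote the norm of $\Lp r=\Lp r(0,\infty)$ by $\|\cdot\|_r$. Signals that agree almost everywhere are identified.

\subsection{Homogeneous Differentiator and Homogeneous $\Lp2$-Gain}

An \emph{input} is a pair $(\nu,\delta)\in\Lp p\times\Lp q$ of noise and disturbance. It determines the base signal $f_0$ and the measurement $\fn$ by
\begin{equation}\label{eq:signal}
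\ddot f_0=-\delta,\quad f_0(0)=\dot f_0(0)=0,\quad \fn=f_0-\nu .
\end{equation}
The differentiator studied in~\cite{VMR} estimates $\dot f_0$ by $x_2$, where
\begin{equation}\label{eq:usual}
\begin{aligned}
\dot x_1&=x_2-k_1\sg{x_1-\fn}^{p/2},\\
\dot x_2&=-k_2\sg{x_1-\fn}^{p-1},
\end{aligned}
\end{equation}
with $k_1,k_2>0$ and $x(0)=0$. Its error is $y=x_2-\dot f_0$. Its homogeneous $\Lp2$-gain $\gamma(k_1,k_2)$ is the smallest $\gamma$ such that
\begin{equation}\label{eq:gain}
\|y\|_2^2\le\gamma^2\left(\|\nu\|_p^p+\|\delta\|_q^q\right)
\end{equation}
holds for all inputs and all solutions.

The dilation with parameter $\kappa>0$ replaces $t$ by $\kappa^dt$ in all signals. It multiplies $\nu,f_0,\fn$ by $\kappa^{1-d}$, the disturbance by $\kappa^{1+d}$, and the estimate and its error by $\kappa$. Both sides of~\eqref{eq:gain} are then multiplied by $\kappa^{2-d}$. The definition in~\cite{ZMR,VMR} admits an additive constant in the gain inequality. For homogeneous maps it is removed by letting $\kappa\to\infty$, and we work with~\eqref{eq:gain} throughout.

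\subsection{Franchetti's Constant}

For $\theta\in(0,1)$ let
\begin{multline*}
c_p(\theta)=\left(\theta^{p-1}+(1-\theta)^{p-1}\right)^{1/p}\\
\times\left(\theta^{q-1}+(1-\theta)^{q-1}\right)^{1/q},
\end{multline*}
and let $C_p=\max_\theta c_p(\theta)$. The following result is due to Franchetti~\cite{Franchetti}; see also M\'ori~\cite{Mori} and~\cite[Sec.~1]{SS}.

\begin{lem}[Centered moments]\label{lem:fran}
Every real random variable $X$ with finite $p$-th moment satisfies $\mathbb E|X-\mathbb EX|^p\le C_p^p\,\mathbb E|X|^p$.
\end{lem}

We need it only for variables with two values. It is known that $C_p=C_q\in[1,2]$, that $C_2=1$, and that $C_p\to2$ as $p\to1$~\cite{SS}. An expansion of $c_p$ at $\theta=0$ shows $C_p>1$ for $p\ne2$.

\section{Problem Statement}\label{sec:problem}

We keep the signals~\eqref{eq:signal} and the criterion~\eqref{eq:gain}, but drop the structure~\eqref{eq:usual}.

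\begin{definition}[Differentiator]
A \emph{differentiator} is any map $\Df$ that assigns a measurable function $\Df\fn$ to each measurement~\eqref{eq:signal}. Its error is $y=\Df\fn-\dot f_0$. Its gain $\gamma(\Df)\in[0,\infty]$ is the infimum of all $\gamma$ such that~\eqref{eq:gain} holds for every input. It has \emph{delay} $\tau\ge0$ if, for every $T>0$, measurements that agree on $[0,T+\tau]$ yield estimates that agree on $[0,T]$. It is \emph{causal} if it has delay zero, and \emph{homogeneous} if it commutes with the dilations.
\end{definition}

We seek $\gamma_*=\inf_\Df\gamma(\Df)$ and a differentiator that attains it. The infimum over differentiators with delay $\tau$ is denoted by $\gamma_\tau$, and the one over causal differentiators by $\gc$. Clearly, $\gamma_*\le\gamma_\tau\le\gc$.

\begin{remark}[Nonlinearity is necessary]
For $d\neq0$, every linear differentiator has infinite gain. Otherwise, multiplying an input $(\nu,0)$ or $(0,\delta)$ in~\eqref{eq:gain} by arbitrary constants forces $y=0$, since $p,q\neq2$. By linearity, $y=0$ for all inputs. This fails for $\nu=f_0\neq0$ with compact support.
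\end{remark}

\section{Minimal Homogeneous $\Lp2$-Gain}\label{sec:min}

We first construct a family of differentiators, then inputs that no differentiator can tell apart, and finally show that the resulting bounds coincide.

\subsection{A Noncausal Homogeneous Differentiator}

For $k>0$, consider the boundary value problem
\begin{equation}\label{eq:bvp}
\ddot x=k\sg{x-\fn}^{p-1},\quad x(0)=0,\quad x-\fn\in\Lp p,
\end{equation}
and set $\Df_k\fn=\dot x$. The differential equation is~\eqref{eq:usual} with $k_1=0$ and $k_2=-k$. It is also the Euler--Lagrange equation of a Tikhonov-type regularization with an $\Lp p$ data term.

\begin{lem}[Well-posedness and error identity]\label{lem:bvp}
Problem~\eqref{eq:bvp} has exactly one solution with locally absolutely continuous derivative. With $e=x-\fn$, the error of $\Df_k$ satisfies
\begin{equation}\label{eq:identity}
\|y\|_2^2=\int_0^\infty(\nu-e)\left(\delta+k\sg e^{p-1}\right)\dd t .
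\end{equation}
\end{lem}

\begin{proof}
Let $Z$ be the reflexive Banach space of locally absolutely continuous $z$ with $z(0)=0$ and $\|z\|_p+\|\dot z\|_2<\infty$. The functional
\begin{equation*}
z\mapsto\int_0^\infty\left(\tfrac12\dot z^2+\tfrac kp|z+\nu|^p+\delta z\right)\dd t
\end{equation*}
is continuous, convex and coercive on $Z$. It therefore has a minimizer $z$, which satisfies
\begin{equation*}
\int_0^\infty\left(\dot z\dot\eta+\left(\delta+k\sg{z+\nu}^{p-1}\right)\eta\right)\dd t=0
\end{equation*}
for all $\eta\in Z$. Hence $x=f_0+z$ solves~\eqref{eq:bvp}, with $e=z+\nu$ and $y=\dot z$. The choice $\eta=z$ gives~\eqref{eq:identity}.

The difference $h$ of two solutions satisfies $h\ddot h\ge0$ and $h(0)=0$. Thus $h^2$ is convex and nondecreasing, and $h\in\Lp p$ implies $h=0$.
\end{proof}

By uniqueness, $\Df_k\fn$ depends on the measurement only, and $\Df_k$ is homogeneous. To bound the integrand in~\eqref{eq:identity} independently of $e$, we use a pointwise form of Lemma~\ref{lem:fran}. Define
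\begin{equation*}
F(v)=C_p^p|v|^p-|v-1|^p,\qquad \mu=\inf_{v>1}\frac{F(v)}{v-1}.
\end{equation*}

\begin{lem}[Scalar inequality]\label{lem:scalar}
We have $\mu\ge1$. For $b>0$, $k=\mu b^{1-p}/p$ and all $\nu,\delta,e\in\R$,
\begin{equation}\label{eq:scalar}
(\nu-e)\left(\delta+k\sg e^{p-1}\right)\le\frac{b^{1-p}C_p^p}{p}|\nu|^p+\frac bq|\delta|^q .
\end{equation}
\end{lem}

\begin{proof}
Let $v_1<1<v_2$, and let $X$ take these two values with mean one. Lemma~\ref{lem:fran} gives $\mathbb EF(X)\ge0$, that is,
\begin{equation*}
\frac{F(v_1)}{v_1-1}\le\frac{F(v_2)}{v_2-1}.
\end{equation*}
Hence $F(v)\ge\mu(v-1)$ for all $v\in\R$, and $v=0$ shows $\mu\ge1$. Substituting $v=\nu/e$ and multiplying by $|e|^p$ yields
\begin{equation*}
|\nu-e|^p+\mu\sg e^{p-1}(\nu-e)\le C_p^p|\nu|^p ,
\end{equation*}
which also holds for $e=0$. Multiply this by $b^{1-p}/p$ and add Young's inequality $(\nu-e)\delta\le b^{1-p}|\nu-e|^p/p+b|\delta|^q/q$.
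\end{proof}

\subsection{Indistinguishable Inputs}

A \emph{test signal} is a nonzero function $h$ on an interval $[0,T]$ with Lipschitz derivative and $h(0)=\dot h(0)=0$. It is \emph{closed} if also $h(T)=\dot h(T)=0$. With norms taken over $[0,T]$, set
\begin{equation*}
R(h)=\frac{\|\dot h\|_2^2}{\|h\|_p\|\ddot h\|_q}.
\end{equation*}
This quotient is classical, see Everitt and Giertz~\cite{EG}. We need two elementary facts about it. Let
\begin{equation}\label{eq:rho}
\rho_p=\begin{cases}\frac23(2p+1)^{1/p},&p\le2,\\ (5/\mathrm e)^{1/p},&p>2,\end{cases}
\end{equation}
and note that $\rho_p>1$.

\begin{lem}[Test signals]\label{lem:test}
There are closed test signals with $R(h)$ arbitrarily close to one, and there is a test signal with $R(h)\ge\rho_p$.
\end{lem}

\begin{proof}
The equation $\ddot s=-\sg s^{p-1}$ conserves $\dot s^2/2+|s|^p/p$ and has a nonzero periodic solution. Over a period, $\int\dot s^2=\int|s|^p=\int|\ddot s|^q$. Take $j$ periods and attach two fixed end pieces to obtain a closed test signal. Then $R(h)\to1$ as $j\to\infty$.

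For the second claim, let $\ddot h=1$ on $[0,1]$ and $\ddot h=0$ on $(1,T]$, where $T=H+\frac12$ and $H\ge\frac12$. Then $\|\ddot h\|_q=1$, $\|\dot h\|_2^2=H-\frac16$ and
\begin{equation*}
\|h\|_p^p=\frac{H^{p+1}}{p+1}+\frac{2^{-p-1}}{(p+1)(2p+1)}\le\frac{2H^{p+1}}{2p+1}.
\end{equation*}
Consequently,
\begin{equation*}
R(h)\ge\left(1-\frac1{6H}\right)\left(\frac{2p+1}{2H}\right)^{1/p}.
\end{equation*}
For $p\le2$, choose $H=\frac12$. For $p>2$, choose $H=(p+1)/6$ and use $(\frac p{p+1})^p\ge1/\mathrm e$ and $\frac{3(2p+1)}{p+1}\ge5$.
\end{proof}

Next, we share a test signal between two inputs. The essential point is that noise and disturbance are shared in different proportions.

\begin{lem}[Indistinguishable inputs]\label{lem:pair}
Let $h$ be a test signal, $N,D>0$, $\theta_1=\theta\in(0,1)$ and $\theta_2=1-\theta$. There are $T>0$ and inputs $(\nu_i,\delta_i)$, $i=1,2$, that vanish after $T$, produce the same measurement on $[0,T]$, and satisfy
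\begin{equation}\label{eq:budget}
\sum_i\theta_i\|\nu_i\|_p^p=N^p,\qquad\sum_i\theta_i\|\delta_i\|_q^q=D^q .
\end{equation}
For their base signals $f_i$ and every measurable $w$,
\begin{equation}\label{eq:pair}
\sum_i\theta_i\int_0^T(w-\dot f_i)^2\dd t\ge c_p(\theta)R(h)ND .
\end{equation}
If $h$ is closed, $f_1$ and $f_2$ vanish after $T$.
\end{lem}

\begin{proof}
Let $A=\sum_i\theta_i^{1-q}$, $B=\sum_i\theta_i^{1-p}$ and
\begin{equation*}
\alpha_i=(-1)^{i-1}\frac{\theta_i^{1-q}}A,\qquad\beta_i=(-1)^{i-1}\frac{\theta_i^{1-p}}B .
\end{equation*}
Then $\alpha_1-\alpha_2=\beta_1-\beta_2=1$, and a direct calculation gives
\begin{gather*}
\sum_i\theta_i|\alpha_i|^p=A^{1-p},\qquad\sum_i\theta_i|\beta_i|^q=B^{1-q},\\
\theta_1\theta_2A^{1/q}B^{1/p}=c_p(\theta).
\end{gather*}
Replacing $h(t)$ by $ah(\sigma t)$ with $a,\sigma>0$ preserves $R(h)$. It multiplies $\|h\|_p$ by $a\sigma^{-1/p}$ and $\|\ddot h\|_q$ by $a\sigma^{2-1/q}$. We may thus assume $\|h\|_p=A^{1/q}N$ and $\|\ddot h\|_q=B^{1/p}D$.

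On the domain $[0,T]$ of $h$, set $\nu_i=\alpha_ih$ and $\delta_i=-\beta_i\ddot h$. Then~\eqref{eq:budget} holds, $f_i=\beta_ih$ on $[0,T]$, and the measurement $(\beta_i-\alpha_i)h$ does not depend on $i$. Finally, integrating $\sum_i\theta_i(w-\beta_i\dot h)^2\ge\theta_1\theta_2\dot h^2$ gives~\eqref{eq:pair}.
\end{proof}

\subsection{Minimization over All Differentiators}

\begin{thm}[Minimal error and minimal gain]\label{thm:main}
Let $d\in(-1,1)$ and consider the signals~\eqref{eq:signal}.

(i) For all $N,D>0$,
\begin{equation*}
\min_\Df\ \sup_{\|\nu\|_p\le N,\ \|\delta\|_q\le D}\|y\|_2=\sqrt{C_pND}.
\end{equation*}
The minimum is attained by $\Df_k$ with $k=\mu D(C_pN)^{1-p}/p$.

(ii) The smallest homogeneous $\Lp2$-gain of any differentiator is
\begin{equation*}
\gamma_*=\sqrt{\omega C_p}.
\end{equation*}
It is attained by $\Df_k$ with $k=\mu\omega C_p^{1-p}$.
\end{thm}

\begin{proof}
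For $k=\mu b^{1-p}/p$, Lemmas~\ref{lem:bvp} and~\ref{lem:scalar} give
\begin{equation*}
\|y\|_2^2\le\frac{b^{1-p}C_p^p}p\|\nu\|_p^p+\frac bq\|\delta\|_q^q .
\end{equation*}
With $b=C_pND^{1-q}$, the right-hand side is at most $C_pND$ for the inputs in~(i). With $b=q\omega C_p$, both coefficients equal $\omega C_p$. This proves the two upper bounds.

For the lower bound in~(i), take a closed test signal $h$ and a rational $\theta=j/n\in(0,1)$. Apply Lemma~\ref{lem:pair} with $Nn^{-1/p}$ and $Dn^{-1/q}$ in place of $N$ and $D$, and divide $[0,nT]$ into $n$ blocks of length $T$. For $l=1,\dots,n$, define the $l$-th input as a translate of $(\nu_1,\delta_1)$ on each of the blocks $l+1,\dots,l+j$ (modulo $n$), as a translate of $(\nu_2,\delta_2)$ on each other block, and as zero after $nT$.

By~\eqref{eq:budget}, each of these inputs has $\|\nu\|_p=N$ and $\|\delta\|_q=D$. Since $h$ is closed, all of them produce the same measurement on $[0,\infty)$, hence the same estimate. On every block, exactly $j$ of the $n$ inputs are of the first kind. By~\eqref{eq:pair}, the mean of $\|y\|_2^2$ over the $n$ inputs is therefore at least
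\begin{equation*}
n\,c_p(\theta)R(h)\,Nn^{-1/p}\,Dn^{-1/q}=c_p(\theta)R(h)ND .
\end{equation*}
Letting $R(h)\to1$ and $c_p(\theta)\to C_p$ proves~(i).

Finally, choose $N^p=1/p$ and $D^q=1/q$. Then $N^p+D^q=1$ and $ND=\omega$, so that~(i) and~\eqref{eq:gain} imply $\gamma(\Df)^2\ge\omega C_p$ for every $\Df$.
\end{proof}

In particular, $\gamma_*$ is even in $d$. It takes its least value $1/\sqrt2$ only at $d=0$ and tends to $\sqrt2$ as $|d|\to1$.

\begin{remark}[Zero measurement is not the worst case]
If $\fn=0$, then $\nu=f_0$ and integration by parts gives $\|\dot f_0\|_2^2\le\|\nu\|_p\|\delta\|_q$. The standard argument with the signals $\pm f_0$ thus yields only $\sqrt{ND}$. It corresponds to $\theta=\frac12$ above and is sharp only for $d=0$.
\end{remark}

\section{Causal Differentiators}\label{sec:causal}

The differentiator $\Df_k$ uses the entire future of the measurement. We show that this is unavoidable for $d\ne0$, and then derive a causal counterpart.

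\subsection{Causality versus Finite Delay}

\begin{thm}[Effect of causality and delay]\label{thm:delay}
Let $d\in(-1,1)$.

(i) With $\rho_p>1$ from~\eqref{eq:rho}, we have $\gc\ge\sqrt{\rho_p}\,\gamma_*$.

(ii) If $d\neq0$, then $\gamma_\tau=\gc$ for every finite $\tau$.

(iii) If $d=0$, then $\gamma_\tau\to\gamma_*$ as $\tau\to\infty$.
\end{thm}

\begin{proof}
(i) Apply Lemma~\ref{lem:pair} with $R(h)\ge\rho_p$, $c_p(\theta)=C_p$, $N^p=1/p$ and $D^q=1/q$. A causal $\Df$ returns the same estimate on $[0,T]$ for both inputs. Averaging~\eqref{eq:gain} with the weights $\theta_i$ gives $\gamma(\Df)^2\ge C_p\rho_p\omega$.

(ii) We may assume $\gamma_\tau<\infty$. Conjugating a differentiator with a dilation preserves its gain and turns a delay $\tau$ into $\kappa^{-d}\tau$. As $d\neq0$, there are thus differentiators $\Df^{(j)}$ with delay $1/j$ and gain at most $\gamma_\tau+1/j$.

Fix a free ultrafilter on $\mathbb N$. For each measurement and each $T$, the sequence $\Df^{(j)}\fn$ is bounded in $\Lp2(0,T)$ and has a weak limit along the ultrafilter. These limits are consistent in $T$ and define a differentiator $\Df$. Weak lower semicontinuity of the norm on $[0,T]$, followed by $T\to\infty$, gives $\gamma(\Df)\le\gamma_\tau$. If two measurements agree on $[0,T]$, their images under $\Df^{(j)}$ agree on $[0,T-1/j]$, so their images under $\Df$ agree on $[0,T]$. Hence $\Df$ is causal and $\gc\le\gamma_\tau$.

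(iii) Extend all signals by zero to $t<0$. Let $\chi$ be smooth, supported in $(-1,1)$ and equal to one near zero, and set $r(t)=\frac12\chi(t/\tau)\mathrm e^{-|t|}$. The distribution $\ddot r$ equals a Lipschitz function $K$ minus the Dirac impulse. The differentiator $\dot K*\fn$ has delay $\tau$ and error $y=-\dot K*\nu-\dot r*\delta$. As $\tau\to\infty$, both kernels converge in $\Lp1(\R)$ to $-\frac12\operatorname{sign}(t)\mathrm e^{-|t|}$, whose Fourier transform is bounded by $\frac12$. The gain is thus at most $1/\sqrt2+o(1)$.
\end{proof}

Applied to a minimizing sequence of causal differentiators, the limit argument in~(ii) also shows that $\gc$ is attained for every $d$.

\subsection{A Causal Differentiator with an Explicit Gain Bound}

In this subsection, $d\in(-1,0]$, that is, $p\in(1,2]$. Define
\begin{gather*}
\Phi(\xi)=\omega|\xi|^p,\qquad\lambda=2^{3-p}\in[2,4),\\
S_0(\xi)=\sqrt{2\omega}\,\frac{|\xi|^{1+p/2}}{1+p/2}.
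\end{gather*}
The convex conjugate of $\Phi$ is $\Phi^*(\delta)=\omega|\delta|^q$. Given $\fn$, we call a solution of
\begin{equation}\label{eq:ext}
\ddot g=\Phi'(g-\fn),\qquad\dot g(0)=S_0'(g(0))
\end{equation}
an \emph{extremal}. This is the differential equation in~\eqref{eq:bvp} with $k=p\omega$. Its right-hand side grows at most linearly, so extremals can be continued to $[0,\infty)$.

Let $U(t,\xi)$ be the slope at time $t$ of the extremal with $g(t)=\xi$. The proposed differentiator selects the extremal through the current measurement:
\begin{equation}\label{eq:causal}
(\Df_{\mathrm c}\fn)(t)=U(t,\fn(t)).
\end{equation}
The next lemma shows that $\Df_{\mathrm c}$ is well defined and causal. It is homogeneous because~\eqref{eq:ext} is invariant under dilation. The function $S$ below is a cost-to-come, as in Mortensen's minimum-energy filter~\cite{Mortensen}. Here we use its slope at the measurement instead of its minimizer.

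\begin{lem}[Field of extremals]\label{lem:field}
(a) For all $t\ge0$ and $\xi\in\R$ there is an extremal with $g(t)=\xi$, and it is unique on $[0,t]$. The function $U$ is continuous, $U(t,\cdot)$ is an increasing bijection of $\R$, and
\begin{equation}\label{eq:holder}
|U(t,\xi)-U(t,\eta)|^2\le\lambda\Phi(\xi-\eta).
\end{equation}

(b) If $\fn$ is continuous, there is a $C^1$ function $S$ with
\begin{equation}\label{eq:hj}
\partial_\xi S=U,\qquad\partial_tS=\Phi(\xi-\fn(t))-\tfrac12U^2 .
\end{equation}

(c) For fixed $t>0$, $U(t,\xi)$ depends continuously on $(\xi,\fn)\in\R\times\Lp p(0,t)$.
\end{lem}

\begin{proof}
(a) At $t=0$ we have $U(0,\cdot)=S_0'$. For $t>0$, consider the convex functional
\begin{equation*}
\mathcal A_t(g)=S_0(g(0))+\int_0^t\left(\tfrac12\dot g^2+\Phi(g-\fn)\right)\dd s
\end{equation*}
on $H^1(0,t)$. Minimizing it subject to $g(t)=\xi$ yields an extremal through $(t,\xi)$. Since $S_0$ is superlinear, $\mathcal A_t(g)-vg(t)$ is coercive for every $v\in\R$. Its unconstrained minimizer is an extremal with $\dot g(t)=v$.

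Let $h$ be the difference of two extremals. Then $h(0)\dot h(0)\ge0$, with equality only if $h(0)=\dot h(0)=0$, and $\frac{\mathrm d}{\mathrm dt}(h\dot h)\ge\dot h^2$. Hence $h\dot h\ge0$, and $h(t)\dot h(t)=0$ forces $h=0$ on $[0,t]$. This gives uniqueness and strict monotonicity.

If $h(t)>0$, it follows that $h,\dot h\ge0$ on $[0,t]$. The inequality $|\sg a^r-\sg b^r|\le2^{1-r}|a-b|^r$ for $0<r\le1$, used with $r=p/2$ and $r=p-1$, yields
\begin{equation*}
\dot h(0)^2\le\lambda\Phi(h(0)),\qquad2\ddot h\le\lambda\Phi'(h).
\end{equation*}
Thus $\dot h^2-\lambda\Phi(h)$ is initially nonpositive and nonincreasing, which proves~\eqref{eq:holder}. In particular, an extremal $g$ through $(t,\xi)$ satisfies
\begin{equation}\label{eq:local}
U(s,\eta)=\dot g(s)+O\big(|\eta-g(s)|^{p/2}\big)
\end{equation}
uniformly in $s$ and $\eta$, so $U$ is continuous at $(t,\xi)$.

(b) Set $S(t,\xi)=\mathcal A_t(g)$ for this extremal. Convexity and integration by parts give
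\begin{equation*}
\mathcal A_t(\tilde g)\ge\mathcal A_t(g)+\dot g(t)(\tilde g(t)-g(t))
\end{equation*}
for every $\tilde g$. Hence $S(t,\eta)\ge S(t,\xi)+U(t,\xi)(\eta-\xi)$ for all $\xi,\eta$, and continuity of $U$ implies $\partial_\xi S=U$. Integrating~\eqref{eq:local} from $g(s)$ to $\xi$, we obtain for $s\to t$
\begin{equation*}
S(s,\xi)=\mathcal A_s(g)+\dot g(s)(\xi-g(s))+O\big(|s-t|^{1+p/2}\big).
\end{equation*}
The derivative at $s=t$ is the one stated in~\eqref{eq:hj}. Both partial derivatives are continuous.

(c) Take a convergent sequence of data with extremals $g_j$. They minimize the respective functionals, so comparison with constant functions bounds them in $H^1(0,t)$. By~\eqref{eq:ext}, $\ddot g_j$ is bounded in $\Lp q(0,t)$. The sequence is thus precompact in $C^1[0,t]$. Each limit point is an extremal for the limiting data, and this extremal is unique.
\end{proof}

\begin{thm}[Gain of the causal differentiator]\label{thm:causal}
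For $d\in(-1,0]$, the differentiator~\eqref{eq:causal} satisfies
\begin{equation*}
\gamma(\Df_{\mathrm c})\le\sqrt{2^{4-p}\omega}<2\sqrt2 .
\end{equation*}
Moreover, $\sqrt{2^{4-p}\omega}\le2\gc$.
\end{thm}

\begin{proof}
Assume first that $\nu$ and $\delta$ are continuous. Let $S^*(t,v)=\max_\xi\,(v\xi-S(t,\xi))$. By Lemma~\ref{lem:field}, the maximizer $X(t,v)$ is the unique solution of $U(t,X)=v$ and is continuous in $(t,v)$. By the envelope theorem, $S^*$ is $C^1$ with $\partial_vS^*=X$ and $\partial_tS^*=-\partial_tS(t,X)$. As storage function we use
\begin{equation*}
V(t)=S(t,f_0)-f_0\dot f_0+S^*(t,\dot f_0)\ge0 .
\end{equation*}
It is a time-varying analogue of the Lyapunov function in~\cite{CZM}, which also rests on the gap in Young's inequality. Since $U(0,0)=0$, we have $V(0)=0$.

Introduce $e=X(t,\dot f_0)-\fn$ and $\zeta=U(t,f_0)-\dot f_0$. Then~\eqref{eq:signal} and~\eqref{eq:hj} give
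\begin{equation*}
\dot V=-\tfrac12\zeta^2+\Phi(\nu)-\Phi(e)+(\nu-e)\delta .
\end{equation*}
By Young's inequality, $(\nu-e)\delta\le2\Phi(\frac{\nu-e}2)+2\Phi^*(\delta)$, where $2\Phi(\frac{\nu-e}2)=\frac\lambda4\Phi(\nu-e)$. Therefore,
\begin{equation}\label{eq:Vdot}
\begin{aligned}
\dot V&\le2\Phi(\nu)+2\Phi^*(\delta)-\tfrac12\zeta^2-G,\\
G&=\Phi(\nu)+\Phi(e)-\tfrac\lambda4\Phi(\nu-e),
\end{aligned}
\end{equation}
and $G\ge0$ because $\Phi$ is even and convex. We claim that
\begin{equation}\label{eq:claim}
y^2/\lambda\le\tfrac12\zeta^2+G .
\end{equation}
The increasing function $\xi\mapsto U(t,\fn+\xi)-\dot f_0$ takes the values $0$, $y$ and $\zeta$ at $e$, $0$ and $\nu$, respectively. By~\eqref{eq:holder},
\begin{equation*}
y^2\le\lambda\Phi(e),\qquad(y-\zeta)^2\le\lambda\Phi(\nu).
\end{equation*}
If $\nu e\le0$, monotonicity gives $|y|\le|\zeta|$, and~\eqref{eq:claim} follows from $\lambda\ge2$. If $\nu e>0$, then $\Phi(\nu-e)\le|\Phi(\nu)-\Phi(e)|$. For $|e|\le|\nu|$ this yields $G\ge2\Phi(e)\ge y^2/\lambda$. For $|e|>|\nu|$ it yields
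\begin{equation*}
G\ge\left(1+\tfrac\lambda4\right)\Phi(\nu)+\left(1-\tfrac\lambda4\right)\Phi(e),
\end{equation*}
while $y^2\le2\zeta^2+2\lambda\Phi(\nu)$ implies
\begin{align*}
y^2/\lambda&=\tfrac14y^2+\left(1-\tfrac\lambda4\right)y^2/\lambda\\
&\le\tfrac12\zeta^2+\tfrac\lambda2\Phi(\nu)+\left(1-\tfrac\lambda4\right)\Phi(e).
\end{align*}
Since $\frac\lambda2\le1+\frac\lambda4$, the claim holds in all cases.

Combining~\eqref{eq:Vdot} and~\eqref{eq:claim} results in the dissipation inequality
\begin{equation*}
\lambda\dot V+y^2\le2\lambda\omega\left(|\nu|^p+|\delta|^q\right).
\end{equation*}
Integration gives~\eqref{eq:gain} with $\gamma^2=2^{4-p}\omega$. A general input is the limit, in $\Lp p\times\Lp q$ and almost everywhere, of continuous inputs. The base signals then converge locally in $C^1$, and the errors converge almost everywhere by Lemma~\ref{lem:field}(c). Fatou's lemma extends the bound to all inputs.

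For the last assertion, concavity of the logarithm gives, for $p\in[1,2]$,
\begin{align*}
\ln(2p+1)&\ge\ln3+(p-1)\ln\tfrac53\\
&\ge\ln3+(p-1)(\ln3-p\ln2).
\end{align*}
This means $\rho_p\ge2^{2-p}$. Theorem~\ref{thm:delay}(i) and $C_p\ge1$ now imply $4\gc^2\ge2^{4-p}\omega$.
\end{proof}

\subsection{Comparison with the Usual Homogeneous Differentiator}

An upper estimate for~\eqref{eq:usual} might be large merely because the storage function is conservative. Near the super-twisting case, we show that the true gain is large as well. Fast asymmetric noise cancels the $k_1$-term on average and makes the $k_2$-term act in the direction of the disturbance.

\begin{prop}[Limits of tuning]\label{prop:usual}
The gain of~\eqref{eq:usual} satisfies
\begin{equation*}
\liminf_{d\to-1}\ \inf_{k_1,k_2>0}\gamma(k_1,k_2)\ge2+2\sqrt2 .
\end{equation*}
Hence, for all $d$ sufficiently close to $-1$, every tuning has $\gamma(k_1,k_2)>1.7\,\gamma(\Df_{\mathrm c})$.
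\end{prop}

\begin{proof}
With $z_1=x_1-f_0$, $z_2=y$ and $e=z_1+\nu$, the error dynamics read
\begin{equation}\label{eq:err}
\dot z_1=z_2-k_1\sg e^{p/2},\qquad\dot z_2=\delta-k_2\sg e^{p-1}.
\end{equation}
Fix $p\in(1,2)$ and gains with $\gamma=\gamma(k_1,k_2)<\infty$. Let $\varepsilon\in(0,\frac12)$, $\Delta\in(0,1)$ and $T>0$. Take $\delta=\Delta$ on $[0,1+T]$ and $\delta=0$ afterwards.

On $[0,1]$, we prescribe $e$ as a $1/j$-periodic function. It equals $\varepsilon$ on a fraction $\varepsilon$ of each period and $-\bar\varepsilon$ on the rest, where $\bar\varepsilon=\varepsilon(\frac\varepsilon{1-\varepsilon})^{2/p}<\varepsilon$. This is realized by integrating~\eqref{eq:err} and setting $\nu=e-z_1$. The mean of $\sg e^{p/2}$ is zero. The mean of $\sg e^{p-1}$ is $-\sigma$, where
\begin{equation*}
\sigma=(1-\varepsilon)\bar\varepsilon^{\,p-1}-\varepsilon^p\in(0,1).
\end{equation*}
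As $j\to\infty$, we thus have $z_2\to at$ and $z_1\to at^2/2$ uniformly on $[0,1]$, with $a=\Delta+k_2\sigma$.

For $t>1$, let $\nu=0$. Along any solution, $W=z_2^2+2k_2|z_1|^p/p$ satisfies $\dot W\le2\sqrt W$, and $\frac{\mathrm d}{\mathrm dt}|z_1|\le\sqrt W$. For large $j$, this gives $|z_1|\le M$ on $[1,1+T]$, where $M\ge1$ depends only on $T$ and an upper bound for $k_2$. On this interval, $\dot z_2\ge\Delta-k_2M^{p-1}$. Letting $j\to\infty$ in~\eqref{eq:gain} yields
\begin{multline}\label{eq:testusual}
\frac{a^2}3+\int_0^T\left(a-(k_2M^{p-1}-\Delta)s\right)_+^2\dd s\\
\le\gamma^2\left(\int_0^1\left(\varepsilon+\tfrac12at^2\right)^p\dd t+(1+T)\Delta^q\right),
\end{multline}
where $(\cdot)_+$ is the positive part. The gain $k_1$ enters only through $\gamma$.

Now consider any sequence of degrees and gains with $p\to1$ and $\gamma^2\to\Gamma<\infty$. By~\eqref{eq:testusual}, $a^2/3\le\gamma^2((1+a)^p+1+T)$, so $a$ is bounded. Since $\sigma\to1-2\varepsilon>0$, so is $k_2$, and we may assume $k_2\to\ell\ge0$. Then $M$ can be kept fixed, $M^{p-1}\to1$ and $\Delta^q\to0$. Pass to the limit in~\eqref{eq:testusual}, and afterwards let $\varepsilon\to0$, $\Delta\to1$ and $T\to\infty$. We arrive at
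\begin{equation*}
\frac{(\ell+1)^2}3+\int_0^\infty\big(\ell+1-(\ell-1)s\big)_+^2\dd s\le\Gamma\,\frac{\ell+1}6 .
\end{equation*}
This forces $\ell>1$ and
\begin{align*}
\Gamma\ge\frac{4\ell(\ell+1)}{\ell-1}&=12+4(\ell-1)+\frac8{\ell-1}\\
&\ge12+8\sqrt2=(2+2\sqrt2)^2 .
\end{align*}
The second assertion follows from Theorem~\ref{thm:causal} and $(2+2\sqrt2)/(2\sqrt2)>1.7$.
\end{proof}

\subsection{Numerical Evaluation}

Table~\ref{tab} evaluates Theorems~\ref{thm:main}--\ref{thm:causal} with the known values $C_3=\frac13(17+7\sqrt7)^{1/3}$ and $C_4=(1+2/\sqrt3)^{1/4}$~\cite{Franchetti,SS}.

\begin{table}[h]
\caption{Minimal gain and bounds for causal differentiators.}\label{tab}
\centering
\begin{tabular}{l|c|c|c|c}
$d$ & $0$ & $-1/3$ & $-1/2$ & $\to-1$\\\hline
$C_p$ & $1$ & $1.096$ & $1.212$ & $2$\\
$\gamma_*$ & $0.707$ & $0.761$ & $0.831$ & $\sqrt2$\\
lower bound on $\gc$ & $0.863$ & $0.986$ & $1.104$ & $2$\\
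upper bound on $\gamma(\Df_{\mathrm c})$ & $1.415$ & $1.731$ & $1.903$ & $2\sqrt2$
\end{tabular}
\end{table}

Consider the degree $d=-0.5$, for which the example in~\cite{VMR} certifies a gain of at most $3.990$. The optimal differentiator is~\eqref{eq:bvp} with exponent $\frac13$ and $k\approx0.535$, and its gain is approximately $0.831$. The causal minimum lies between $1.104$ and $1.903$.

The bound of Theorem~\ref{thm:causal} is not tight in general. For $d=0$, we have $U(t,\xi)=\xi-x(t)$ with $\dot x=\fn-x$ and $x(0)=0$. Thus $\Df_{\mathrm c}$ reduces to the familiar filter $s/(s+1)$, whose gain is one.

\section{Conclusions}\label{sec:concl}

For first-order differentiation with zero initial conditions and every $d\in(-1,1)$, we have determined the smallest homogeneous $\Lp2$-gain and a homogeneous differentiator that attains it. The value is governed by Franchetti's constant, which reflects that for $d\neq0$ the hardest pairs of signals are asymmetric. Causality strictly increases the minimum, and for $d\neq0$ no finite delay recovers any part of the loss. For $d\in(-1,0]$, the causal differentiator~\eqref{eq:causal} is optimal up to a factor of two, and near $d=-1$ it is better than every tuning of~\eqref{eq:usual}. The exact causal minimum for $d\neq0$ remains open, as does the question of how closely finite-dimensional differentiators can approach it.

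\end{document}
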